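# THE THRESHOLD FOR LIPSCHITZ UNCOUPLING IN CONSTRAINED LINEAR QUADRATIC PARABOLIC GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider zero-sum linear quadratic games for variational parabolic equations with coefficients measurable in time and pointwise closed convex constraints on both controls. We define a number $\mu$ which involves the constraints only through the lines contained in the minimizer's set and the directions spanned by the maximizer's set. If $\mu<1$, the adjoint state is a Lipschitz function of the state, uniformly in the data (source term, targets and reference controls). Suppose that the maximizer's control operator satisfies an interpolation inequality, as distributed and Neumann boundary controls do. Then this property is equivalent to $\mu<1$, and also to the same uniform Lipschitz bound for the gradient of the value; and if $\mu>1$, there are data for which neither function has a Lipschitz bound uniform in time. When both control operators satisfy the inequality and $\mu<1$, we solve the Isaacs equation along trajectories and obtain the optimal feed-back.

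## Introduction.

The optimality system of a differential game on $[s,T]$ couples a forward equation for the state $y$, issued from a point $h$ of a Hilbert space $H$, with a backward equation for the adjoint state $p$. Feed-back synthesis rests on the following property.

**DEFINITION.** A mapping $\Pi:[0,T]\times H\to H$ *uncouples the system with constant* $\Lambda>0$ if every $\Pi(t,\cdot)$ is $\Lambda$-Lipschitz and, for every $(s,h)$, the system has a solution such that

$$p(t)=\Pi(t,y(t)),\qquad s\le t\le T.\tag{0}$$

LEMAIRE [12, Theorem 10.1] obtained (0), with $\Pi$ affine, for linear quadratic parabolic games. His theorem requires unconstrained controls, control and observation operators bounded relative to $H$, a compact injection, and the sign condition
$$D_1:=B_1N_1^{-1}B_1^*-B_2N_2^{-1}B_2^*\ge0 ,$$
where $B_k$ and $N_k$ are the control operator and the weight of player $k$. With constraints and a convex-concave cost, he obtains an open-loop saddle-point [12, Theorem 8.1], but no feed-back.

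We allow pointwise convex constraints and unbounded operators, drop the compactness, and replace the sign condition by a weaker inequality $\mu<1$ (§ 1). It implies (0), with $\Lambda$ independent of the data (§ 2). If $B_2$ is subcritical in the sense of (1.3), uncoupling is equivalent to $C^{1,1}$ regularity of the value in the state (§ 3), and $\mu<1$ is also *necessary* for a constant independent of the data, for each choice of the constraints (§ 4). Here the data include reference controls. If both $B_k$ are subcritical, we derive the Isaacs and Riccati equations without any continuity in time of the coefficients (§ 5). Examples are given in § 6.

Without constraints, sharp criteria are known in finite dimension (BERNHARD [5], BAŞAR and BERNHARD [3]) and for autonomous boundary control (LASIECKA and TRIGGIANI [11], TRIGGIANI [18]). SUN [16] deduces solvability of the matrix Riccati equation from uniform convexity-concavity. The non-autonomous one-player theory of ACQUISTAPACE and BARTALONI [1] assumes Hölder continuity in time. The works [1], [11] admit Dirichlet boundary controls, which we do not.

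With constraints, the results we know give sufficient conditions in finite dimension. They use convexity-concavity (IVANOV [8], GOEBEL [7], MAYNE et al. [15], TANG, LI and XIONG [17]) or the "regular case" of KRASOVSKII and SUBBOTIN [9]. KUNISCH and SCHRÖDER [10] prove local smoothness of the value for unconstrained nonlinear ordinary differential games. To our knowledge, the exact threshold under constraints is new even in finite dimension.

## § 1. Statement of the problem and of the main theorem.

### 1.1. Notations and assumptions.

Let $V,H,E_1,E_2,F$ be real separable Hilbert spaces, with dense continuous injections $V\subset H\subset V'$. The norm of $V$ is $\|\cdot\|$; those of $H,E_k,F$ are $|\cdot|$. We give $D\in\mathcal L(H)$ and, on $[0,T]$, bounded strongly measurable families

$$A(t)\in\mathcal L(V,V'),\quad B_k(t)\in\mathcal L(E_k,V'),\quad C(t)\in\mathcal L(V,F),\quad N_k(t)\in\mathcal L(E_k),\tag{1.1}$$

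where $k=1,2$, such that for some $\lambda$ and some $\alpha,\nu_k>0$,

$$(A(t)\varphi,\varphi)+\lambda|\varphi|^2\ge\alpha\|\varphi\|^2,\qquad N_k(t)=N_k(t)^*\ge\nu_k .\tag{1.2}$$

We put $E=E_1\times E_2$ and $Be=B_1e_1+B_2e_2$. The constraints are non-empty closed convex sets $K_k(t)\subset E_k$ such that, for each $e\in E_k$, the projection of $e$ onto $K_k(t)$ is an $L^2$ function of $t$. All these objects form the *structure* of the game.

We call $B_k$ *subcritical* if, for some $\theta\in[0,1[$,

$$|B_k(t)^*\varphi|\le c\,\|\varphi\|^\theta|\varphi|^{1-\theta},\qquad\varphi\in V,\ t\in[0,T].\tag{1.3}$$

We then put $\gamma=(1-\theta)/2$, with a common $\theta$ if both operators are subcritical.

The *data* are
$$f\in L^2(0,T;V'),\quad z\in L^2(0,T;F),\quad z_T\in H,\quad \bar v_k\in L^2(0,T;E_k).$$
The letter $c$ denotes positive constants depending only on the structure and, from § 3 on, on $\Lambda$. They never depend on the data or on the initial position.

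For $I=[a,b]$ let $\|\varphi\|_I^2=\sup_I|\varphi|^2+\int_I\|\varphi\|^2dt$. For functions with values in $E_k$, $E$ or $F$, $\|\cdot\|_2$ is the $L^2$ norm on the interval at hand. Equations are solved in the space
$$\mathcal W(I)=\{\varphi\in L^2(I;V):\varphi'\in L^2(I;V')\}\subset C(I;H),$$
in which integration by parts is valid. By [13], the Cauchy problem for $y'+Ay$ is uniquely solvable there, with

$$\|y\|_I\le c\big(|y(a)|+\|y'+Ay\|_{L^2(I;V')}\big),\tag{1.4}$$

and the same holds backwards for $-p'+A^*p$. If $B_k$ is subcritical, then

$$\|B_k^*\varphi\|_2\le c|I|^\gamma\|\varphi\|_I,\qquad \|w\|_I\le c|I|^\gamma\|e\|_2\quad\text{if } w'+Aw=B_ke,\ w(a)=0.\tag{1.5}$$

The first bound is Hölder's inequality. The second follows from it and from the energy estimate $\|w\|_I^2\le c\|e\|_2\|B_k^*w\|_2$.

### 1.2. The game.

For $h\in H$ and $v=(v_1,v_2)\in L^2(s,T;E)$, the state and the cost are

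$$y'+Ay=f+Bv,\qquad y(s)=h,$$

$$J_{s,h}(v)=\tfrac12|Dy(T)-z_T|^2+\int_s^T\Big\{\tfrac12|Cy-z|^2+\ell_1(t,v_1)-\ell_2(t,v_2)\Big\}dt,\tag{1.6}$$

where $\ell_k(t,e)=\frac12\big(N_k(t)(e-\bar v_k(t)),e-\bar v_k(t)\big)$. Player 1 minimizes and player 2 maximizes. Their admissible sets are
$$\mathcal K_k=\{v_k\in L^2(s,T;E_k):v_k(t)\in K_k(t)\text{ a.e.}\}.$$
Following ELLIOTT and KALTON [6], we define the *value* by

$$W(s,h)=\inf_\sigma\ \sup_{v_2\in\mathcal K_2}J_{s,h}(\sigma(v_2),v_2)\le+\infty .$$

Here $\sigma:\mathcal K_2\to\mathcal K_1$ runs over the non-anticipative mappings: controls which agree on $[s,t]$ have images which agree on $[s,t]$.

For $q\in V$, let $\pi_k(t,q)$ be the minimizer over $K_k(t)$ of
$$m_k(t,q,e)=\ell_k(t,e)-(-1)^k(B_k^*q,e),$$
and let $\pi=(\pi_1,\pi_2)$. Thus $\pi_k(t,q)$ is the projection of $\bar v_k+(-1)^kN_k^{-1}B_k^*q$ onto $K_k(t)$ for the scalar product defined by $N_k(t)$. It is the limit of projected gradient iterations, hence measurable in $t$, and $\pi(\cdot,q)\in L^2(I;E)$ when $q\in L^2(I;V)$. Adding two variational inequalities gives

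$$\nu_k|e_k|^2\le(-1)^k\big(B_k^*(\tilde q-q),e_k\big)\le\nu_k^{-1}|B_k^*(\tilde q-q)|^2,\qquad e_k=\pi_k(t,\tilde q)-\pi_k(t,q).\tag{1.7}$$

The *optimality system* is

$$\begin{cases}y'+Ay=f+Bu,\quad u=\pi(\cdot,p),& y(s)=h,\\ -p'+A^*p=C^*(Cy-z),& p(T)=D^*(Dy(T)-z_T).\end{cases}\tag{1.8}$$

For $s=T$ it reduces to its two boundary conditions.

### 1.3. The number $\mu$.

Fix $s<T$. Let $U_k=L^2(s,T;E_k)$, with the scalar product $\int_s^T(N_k\cdot,\cdot)dt$, and let $\mathcal Z=L^2(s,T;F)\times H$. Their norms are also written $|\cdot|$. Define bounded operators $G_0,G_1,G_2$ from $H,U_1,U_2$ into $\mathcal Z$ by
$$G_0h+G_1v_1+G_2v_2=(Cy,Dy(T)),$$
where $y$ is the state for $f=0$. Introduce the closed subspaces
$$L_s=\{w\in U_1:\mathcal K_1+\mathbb Rw\subset\mathcal K_1\},\qquad M_s=\overline{\operatorname{span}}\,(\mathcal K_2-\mathcal K_2).$$
The first is the *lineality space* of $\mathcal K_1$. We denote by $\mu$ the least non-negative number such that

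$$\min_{v_1\in L_s}\big(|G_1v_1+G_2v_2|^2+|v_1|^2\big)\le\mu\,|v_2|^2,\qquad\forall s\in[0,T[,\ \forall v_2\in M_s .\tag{1.9}$$

It is finite and depends only on the structure.

**THEOREM 1.1.** (i) *Let $\mu<1$. For all data and all $(s,h)$, system (1.8) has exactly one solution, and it is uncoupled with constant $c/(1-\mu)$.*

*Assume from now on that $B_2$ is subcritical.*

(ii) *For given data and given $\Lambda>0$, the following are equivalent:*

- $(\mathrm U_\Lambda)$ *some $\Pi$ uncouples (1.8) with constant $\Lambda$;*
- $(\mathrm V_\Lambda)$ *every $W(t,\cdot)$ is finite and Fréchet differentiable, with $\Lambda$-Lipschitz gradient.*

*When they hold, $\Pi=\nabla W$, each $W(t,\cdot)$ is convex, and the game has a saddle-point in strategies which observe the state at finitely many instants.*

(iii) *These properties hold for all data with one and the same $\Lambda$ if and only if $\mu<1$.*

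(iv) *If $\mu>1$, there are data, with $f=0$, $z=0$, $z_T=0$, for which they fail for every $\Lambda$.*

## § 2. Sufficiency of the condition $\mu<1$.

We solve for the observation instead of the controls. The use of convexity in such a dual variable goes back to the regular case of [9]. Below, $P_X$ is the projection onto a closed convex set $X$.

*Proof of Theorem 1.1* (i). Fix $s<T$ and put $S=1+G_1P_{L_s}G_1^*$. The minimum in (1.9) is attained at $v_1=-P_{L_s}G_1^*S^{-1}G_2v_2$ and equals $(S^{-1}G_2v_2,G_2v_2)$. So (1.9) says that $S^{-1/2}G_2P_{M_s}$ has norm at most $\sqrt\mu$. Passing to the adjoint, it is equivalent to

$$|P_{M_s}G_2^*\eta|^2\le\mu\big(|\eta|^2+|P_{L_s}G_1^*\eta|^2\big),\qquad\eta\in\mathcal Z.\tag{2.1}$$

For $\zeta=(\zeta_1,\zeta_2)\in\mathcal Z$, let $p$ solve $-p'+A^*p=C^*\zeta_1$, $p(T)=D^*\zeta_2$. Integration by parts gives
$$G_0^*\zeta=p(s),\qquad G_k^*\zeta=N_k^{-1}B_k^*p .$$
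The projection onto $\mathcal K_k$ acts pointwise, so $\pi_k(\cdot,p)=P_{\mathcal K_k}(\bar v_k+(-1)^kG_k^*\zeta)$. Hence the formula $\zeta=(Cy-z,Dy(T)-z_T)$ puts the solutions of (1.8) in one-to-one correspondence with those of

$$\mathcal F(\zeta):=\zeta-G_1P_{\mathcal K_1}(\bar v_1-G_1^*\zeta)-G_2P_{\mathcal K_2}(\bar v_2+G_2^*\zeta)=G_0h+\xi,\tag{2.2}$$

where $\xi$ is determined by $f,z,z_T$.

Let $x,\tilde x\in U_k$ and $e=P_{\mathcal K_k}\tilde x-P_{\mathcal K_k}x$, so that $|e|^2\le(e,\tilde x-x)$. For $k=1$, the vectors $x-P_{\mathcal K_1}x$ and $\tilde x-P_{\mathcal K_1}\tilde x$ are orthogonal to $L_s$. Therefore
$$(e,\tilde x-x)\ge|P_{L_s}e|^2=|P_{L_s}(\tilde x-x)|^2 .$$
For $k=2$ we have $e\in M_s$. Therefore $|e|\le|P_{M_s}(\tilde x-x)|$ and
$$(e,\tilde x-x)\le|P_{M_s}(\tilde x-x)|^2 .$$
Together with (2.1), these inequalities give
$$(\mathcal F(\zeta+\eta)-\mathcal F(\zeta),\eta)\ge|\eta|^2+|P_{L_s}G_1^*\eta|^2-|P_{M_s}G_2^*\eta|^2\ge(1-\mu)|\eta|^2 .$$

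Since $\mathcal F$ is also Lipschitz, $1-\varepsilon\mathcal F$ is a strict contraction for small $\varepsilon>0$. So $\mathcal F$ is bijective, and its inverse is $(1-\mu)^{-1}$-Lipschitz. Put
$$\Pi(s,h)=G_0^*\mathcal F^{-1}(G_0h+\xi),\qquad\Pi(T,h)=D^*(Dh-z_T).$$
The Lipschitz bound follows from (1.4). A solution on $[s,T]$ restricts to the unique solution issued from $(t,y(t))$, which gives (0). ∎

**REMARK 2.1.** Theorem 10.1 of [12] has two quantitative hypotheses, and each of them alone implies $\mu<1$. Condition (10.11) there makes the norm of $G_2$ less than 1, uniformly in $s$; take $v_1=0$ in (1.9). Without constraints, $D_1\ge0$ gives $|G_2^*\eta|\le|G_1^*\eta|\le c|\eta|$, so $\mu\le c^2/(1+c^2)$ by (2.1).

In the first case the cost is convex-concave, and the control $u$ of (1.8) is also the open-loop saddle-point. In general, $\mu<1$ does not make the cost concave in $v_2$.

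## § 3. The value and the sampled feed-back.

In this paragraph and the next, $B_2$ is subcritical. Proceeding by short steps whose length depends only on $\Lambda$ is the usual method for decoupling fields [14].

### 3.1. Short intervals.

For $q\in V$ and $e\in E$, put
$$\Gamma_k(t,q,e_k)=m_k(t,q,e_k)-m_k(t,q,\pi_k(t,q)),\qquad\Gamma(t,q,e)=\Gamma_1-\Gamma_2 .$$
We have

$$\Gamma_k(t,q,e_k)\ge\tfrac{\nu_k}2|e_k-\pi_k(t,q)|^2\quad\text{for }e_k\in K_k(t),\tag{3.1}$$

$$0\le\Gamma_k(t,q,\pi_k(t,\tilde q))\le c\|\tilde q-q\|^2 .\tag{3.2}$$

The first is strong convexity. For the second, add the non-negative term $\Gamma_k(t,\tilde q,\pi_k(t,q))$; the sum is the middle member of (1.7).

Let $I=[a,b]$, and let $\Phi$ be a convex function on $H$ with $\Lambda$-Lipschitz gradient. Denote by $J_I^\Phi(h,v)$ the cost on $I$ with initial state $h$ and final cost $\Phi(y(b))$. Denote by $(S_I^\Phi)$ the equations (1.8) on $I$, with the conditions $y(a)=h$ and $p(b)=\nabla\Phi(y(b))$.

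Let $(y,p,u)$ solve $(S_I^\Phi)$, and let $y+w$ be the state for some $\tilde h\in H$ and $v\in L^2(I;E)$. Integration by parts gives
$$(p(b),w(b))+\int_I(Cy-z,Cw)\,dt=(p(a),\tilde h-h)+\int_I(B^*p,v-u)\,dt .$$
Consequently

$$J_I^\Phi(\tilde h,v)-J_I^\Phi(h,u)=(p(a),\tilde h-h)+\int_I\Gamma(t,p,v)\,dt+R,\qquad0\le R\le c\|w\|_I^2,\tag{3.3}$$

where $R=\frac12\|Cw\|_2^2+\Phi(y(b)+w(b))-\Phi(y(b))-(p(b),w(b))$.

**LEMMA 3.1.** *There is $\delta>0$, depending only on the structure and on $\Lambda$, with the following property. If $|I|\le\delta$, then $(S_I^\Phi)$ has exactly one solution for each $h$, and two solutions satisfy*

$$\|\tilde y-y\|_I+\|\tilde p-p\|_I+\|\tilde u-u\|_2\le c|\tilde h-h|.\tag{3.4}$$

*The function $h\mapsto J_I^\Phi(h,u)$, evaluated along these solutions, is convex and Fréchet differentiable, with gradient $p(a)$.*

*Proof.* The functional $J_I^\Phi(h,\cdot)$ is $C^1$ and strongly convex in $v_1$. By (1.5), the terms containing the state have, as functions of $v_2$, a gradient with Lipschitz constant at most $c|I|^{2\gamma}$. For small $\delta$ the functional is thus strongly concave in $v_2$. A continuous, strongly convex-concave functional has a saddle-point on any product of non-empty closed convex sets [12, Theorem 4.1]. Its first order conditions are $(S_I^\Phi)$.

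Let $(w,r,e)$ be the difference of two solutions. The Baillon–Haddad inequality for a convex function with $\Lambda$-Lipschitz gradient [4] gives $(r(b),w(b))\ge\Lambda^{-1}|r(b)|^2$. Using (1.7), then (1.4) and (1.5), we find

$$\begin{aligned}(r(a),w(a))&=(r(b),w(b))+\|Cw\|_2^2-\int_I(B^*r,e)\,dt\\&\ge\Lambda^{-1}|r(b)|^2+\|Cw\|_2^2-\nu_2^{-1}\|B_2^*r\|_2^2\\&\ge\big(c^{-1}-c|I|^{2\gamma}\big)\|r\|_I^2 .\end{aligned}$$

For small $\delta$ this yields $(r(a),w(a))\ge0$ and $\|r\|_I\le c|w(a)|$. Then (1.7) and (1.4) give (3.4), and uniqueness.

Take $v=\tilde u$ in (3.3). By (3.2) and (3.4), the last two terms are $O(|\tilde h-h|^2)$, so the gradient is $p(a)$. We have just seen that it is monotone in $h$, whence convexity. ∎

### 3.2. Consequences of uncoupling.

Suppose that $\Pi$ uncouples (1.8) with constant $\Lambda$. A solution satisfying (0) will be called a *$\Pi$-solution*. The results of this number also apply on $[s_0,T]$ when $\Pi$ is only given there.

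**PROPOSITION 3.1.** *The $\Pi$-solution issued from $(s,h)$ is unique, and (3.4) holds for $\Pi$-solutions with $I=[s,T]$. Its cost $\widehat W(s,h)$ is convex in $h$, with gradient $\Pi(s,h)$.*

*Proof.* This is clear for $s=T$. Suppose it true for $s=b$, and let $b-\delta\le a<b$. A $\Pi$-solution on $[a,T]$ is a $\Pi$-solution on $[b,T]$. On $I=[a,b]$ it solves $(S_I^\Phi)$ with $\Phi=\widehat W(b,\cdot)$, and its total cost is $J_I^\Phi$. Lemma 3.1 gives the assertion for $s=a$. At most $1+T/\delta$ steps are needed. ∎

Fix $(s,h)$ and any $v\in L^2(s,T;E)$, with state $y$. For $a\in[s,T[$, let $(y^a,p^a,u^a)$ be the $\Pi$-solution issued from $(a,y(a))$. Divide $[s,T]$ into $2^n$ equal intervals $I=[a,b]$, and put
$$(y^{(n)},p^{(n)},u^{(n)})=(y^a,p^a,u^a)\ \text{ on }[a,b[,\qquad d_n=\|v-u^{(n)}\|_2 .$$
Apply (3.3) on each $I$, with $\Phi=\widehat W(b,\cdot)$ and both initial states equal to $y(a)$. The sum telescopes to

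$$J_{s,h}(v)=\widehat W(s,h)+\int_s^T\Gamma(t,p^{(n)},v)\,dt+R_n,\qquad0\le R_n\le c\sum_I\|y-y^a\|_I^2 .\tag{3.5}$$

Let $\rho_n$ be the least constant such that $\|w\|_I\le\rho_n\|e\|_2$ whenever $|I|\le2^{-n}T$, $w'+Aw=Be$ on $I=[a,b]$, and $w(a)=0$. By (1.4), $\rho_n\le c$. We claim that

$$\|p^{(n+1)}-p^{(n)}\|_{L^2(s,T;V)}+\|u^{(n+1)}-u^{(n)}\|_2\le c\rho_n\min(d_n,d_{n+1}).\tag{3.6}$$

Let $\tau$ be the midpoint of an interval $[a,b]$ of the $n$-th division. On $[a,\tau[$ the triples of index $n$ and $n+1$ both equal $(y^a,p^a,u^a)$. On $[\tau,b[$ they are the $\Pi$-solutions issued from $(\tau,y^a(\tau))$ and $(\tau,y(\tau))$, and
$$|y(\tau)-y^a(\tau)|\le\rho_n\|v-u^a\|_{L^2(a,\tau;E)} .$$
Apply Proposition 3.1, square, and sum over the intervals. This proves (3.6). In particular,

$$d_{n+1}\le(1+c\rho_n)d_n,\qquad d_n\le(1+c\rho_n)d_{n+1}.\tag{3.7}$$

The *sampled strategy of order $n$* of player $k$ consists in observing $y(a)$ at each division point $a$ and playing $u_k^a$ until the next one (compare the step-by-step motions of [9]). Against any admissible control of the opponent it defines, non-anticipatively, a unique admissible control, and $v_k=u_k^{(n)}$.

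**PROPOSITION 3.2.** *There are $n_0$ and $\kappa>0$, depending only on the structure and on $\Lambda$, with the following properties.*

(a) *For $n\ge n_0$, the sampled strategy of player 1 guarantees $J_{s,h}\le\widehat W(s,h)$. For every $n\ge0$, that of player 2 guarantees $J_{s,h}\ge\widehat W(s,h)$.*

(b) *$W=\widehat W$.*

(c) *If $u$ is the control of the $\Pi$-solution issued from $(s,h)$, then*

$$\inf_{v_1\in\mathcal K_1}J_{s,h}(v_1,v_2)\le\inf_{v_1\in\mathcal K_1}J_{s,h}(v_1,u_2)-\kappa|v_2-u_2|_{U_2}^2,\qquad\forall v_2\in\mathcal K_2 .\tag{3.8}$$

*Proof.* If $v_2=u_2^{(n)}$, then $\Gamma_2=0$ in (3.5), while $\Gamma_1\ge0$ and $R_n\ge0$.

If $v_1=u_1^{(n)}$, then $\Gamma_1=0$, and $y-y^a$ is driven by $B_2(v_2-u_2^a)$ alone. By (3.1) and (1.5), for $n\ge n_0$ with $n_0$ large enough,

$$J_{s,h}(v)-\widehat W(s,h)\le\big(-\tfrac{\nu_2}2+c\,2^{-2n\gamma}\big)d_n^2\le-\tfrac{\nu_2}4d_n^2 .\tag{3.9}$$

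This proves (a), and $W\le\widehat W$. The strategy of order $0$ of player 2 is the fixed control $u_2$. Hence $\inf_{v_1}J_{s,h}(v_1,u_2)=\widehat W(s,h)$, and $W\ge\widehat W$.

Finally, (3.7) gives $\|v_2-u_2\|_2\le d_0\le c\,d_{n_0}$. So (3.8) follows from (3.9) with $n=n_0$. ∎

### 3.3. Proof of Theorem 1.1 (ii).

Propositions 3.1 and 3.2 show that $(\mathrm U_\Lambda)$ implies $(\mathrm V_\Lambda)$ and the additional assertions.

Conversely, assume $(\mathrm V_\Lambda)$ and put $\Pi=\nabla W$. Suppose that $\Pi$ uncouples the system on $[b,T]$; this is true for $b=T$. Then $\Phi=W(b,\cdot)$ is convex, with $\Lambda$-Lipschitz gradient.

Let $b_1=\max(0,b-\delta)$. For $a\in[b_1,b[$ and $h\in H$, solve $(S^\Phi_{[a,b]})$ and continue with the $\Pi$-solution issued from $(b,y(b))$. The values of $p$ match at $b$, so we obtain a solution of (1.8). Put $\widetilde\Pi(a,h)=p(a)$, and $\widetilde\Pi=\Pi$ on $[b,T]$.

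By the uniqueness and the estimate of Lemma 3.1, $\widetilde\Pi$ uncouples the system on $[b_1,T]$ with some finite constant. Propositions 3.1 and 3.2, applied with that constant, give $\widetilde\Pi=\nabla W=\Pi$ there. The constant is therefore $\Lambda$ again, and we reach $0$ in finitely many steps with the same $\delta$. ∎

## § 4. Necessity.

### 4.1. Two lemmas.

Let $U$ be a Hilbert space, and write $\Delta_wg(v)=g(v+w)+g(v-w)-2g(v)$. The first lemma is a quantitative form of a known convexity criterion going back to ASPLUND [2]; see VOLLE and ZĂLINESCU [19].

**LEMMA 4.1.** *Let $g:U\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that for every $x\in U$ there are $\kappa_x>0$ and $u_x$, with $g(u_x)<\infty$, such that*

$$g(v)\ge g(u_x)+(x,v-u_x)+\kappa_x|v-u_x|^2,\qquad\forall v\in U.\tag{4.1}$$

*Let $0\le\kappa\le\inf_x\kappa_x$. If $g(v\pm w)<\infty$, then $\Delta_wg(v)\ge2\kappa|w|^2$.*

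*Proof.* Let $\bar g$ be the greatest lower semicontinuous convex minorant of $g$. It dominates the right member of (4.1), so it is bounded below, and $\bar g(v)<\infty$.

Let $v_n$ minimize $\bar g+\frac n2|\cdot-v|^2$. Then $v_n\to v$, and $x=n(v-v_n)$ is a subgradient of $\bar g$ at $v_n$. Thus
$$g(u_x)\ge\bar g(v_n)+(x,u_x-v_n)\ge g(u_x)+\kappa_x|v_n-u_x|^2,$$
and $u_x=v_n$. Adding the inequalities (4.1) at $v+w$ and $v-w$, we get
$$g(v+w)+g(v-w)\ge2g(v_n)+2n|v-v_n|^2+2\kappa|w|^2 .$$
Let $n\to\infty$ and use lower semicontinuity. ∎

The second lemma explains why only the lines of $\mathcal K_1$ enter $\mu$.

**LEMMA 4.2.** *Let $K\subset U$ be non-empty, closed and convex, with lineality space $L$, and let $\phi(x)=\sup_{v\in K}\{(x,v)-\frac12|v|^2\}$. For every $\eta\in U$,*
$$\inf_{x\in U}\Delta_\eta\phi(x)=|P_L\eta|^2=\max_{v\in L}\{2(\eta,v)-|v|^2\}.$$

*Proof.* We have $K=L+(K\cap L^\perp)$. So $\phi$ is the sum of $\frac12|P_Lx|^2$ and of the analogous function for $K\cap L^\perp$ in $L^\perp$. We may therefore assume $L=\{0\}$. Since $\phi$ is convex, it remains to show that the infimum is not positive.

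Let $\mathcal B$ be the convex cone of those $\beta$ for which $\sup_K(\beta,\cdot)<\infty$. The set $K$ is an intersection of half-spaces with normals in $\mathcal B$, so a vector orthogonal to $\mathcal B$ lies in $L$. Hence the linear space $\mathcal B-\mathcal B$ is dense.

As $\nabla\phi=P_K$, the gradient of $\eta\mapsto\Delta_\eta\phi(x)$ has norm at most $2|\eta|$ for every $x$. The infimum is thus continuous in $\eta$, and we may suppose $\eta=\beta_1-\beta_2$ with $\beta_1,\beta_2\in\mathcal B$.

For integers $n\ge1$ and $|i|\le n$, put
$$\psi(i)=\phi\big((n+i)\beta_1+(n-i)\beta_2\big).$$
Then $|\psi(i)|\le c_1n$, with $c_1$ independent of $i$ and $n$. The upper bound comes from the definition of $\mathcal B$, and the lower bound from testing with a fixed point of $K$. If $\Delta_\eta\phi\ge\varepsilon>0$ everywhere, then
$$\varepsilon n^2\le\psi(n)+\psi(-n)-2\psi(0)\le4c_1n,$$
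which is false for large $n$. ∎

### 4.2. Proof of Theorem 1.1 (iii) and (iv).

Take $f=0$, $z=0$, $z_T=0$. Suppose that for every $(\bar v_1,\bar v_2)$ the system can be uncoupled with some constant. If one $\Lambda$ serves for all of them, let $\kappa>0$ be given by Proposition 3.2; otherwise let $\kappa=0$. We shall prove

$$\mu\le\max(0,1-2\kappa).\tag{4.2}$$

Together with (i) and (ii), this gives (iii) and (iv).

Fix $s<T$, $h=0$ and $\bar v_1$. Define
$$j(v_2)=\tfrac12\inf_{v_1\in\mathcal K_1}\big(|G_1v_1+G_2v_2|^2+|v_1-\bar v_1|^2\big).$$
Put $Q=1+G_1^*G_1$. Let $\phi$ be the function of Lemma 4.2 for the set $\mathcal K_1$, the space $U_1$ being given the scalar product $(Q\cdot,\cdot)$. Expanding the squares, we find

$$j(v_2)=\tfrac12|G_2v_2|^2+\tfrac12|\bar v_1|^2-\phi\big(Q^{-1}(\bar v_1-G_1^*G_2v_2)\big).\tag{4.3}$$

In particular $j$ is continuous. Let $g=\frac12|\cdot|^2-j$ on $\mathcal K_2$, and $g=+\infty$ elsewhere in $U_2$. This function is lower semicontinuous and does not depend on $\bar v_2$. For $v_2\in\mathcal K_2$,
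$$\inf_{v_1\in\mathcal K_1}J_{s,0}(v_1,v_2)=-g(v_2)+(\bar v_2,v_2)-\tfrac12|\bar v_2|^2 .$$
So (3.8) is exactly (4.1) with $x=\bar v_2$, which is arbitrary. Lemma 4.1 yields
$$\Delta_wj(v)\le(1-2\kappa)|w|^2\qquad\text{whenever }v\pm w\in\mathcal K_2 .$$

By (4.3), $\Delta_wj(v)=|G_2w|^2-\Delta_\eta\phi(x)$, where
$$\eta=-Q^{-1}G_1^*G_2w,\qquad x=Q^{-1}(\bar v_1-G_1^*G_2v).$$
Now let $\bar v_1$ vary, with $v$ and $w$ fixed. Then $x$ describes all of $U_1$, and Lemma 4.2 gives
$$|G_2w|^2-\max_{v_1\in L_s}\big\{-2(G_2w,G_1v_1)-|G_1v_1|^2-|v_1|^2\big\}\le(1-2\kappa)|w|^2 .$$

The left member is the minimum in (1.9) for $v_2=w$. Both members are continuous quadratic forms in $w$. The inequality holds on the symmetric convex set $\frac12(\mathcal K_2-\mathcal K_2)$, whose multiples form a dense linear subspace of $M_s$. It therefore holds on $M_s$. Since $s$ is arbitrary, (4.2) follows. ∎

**REMARK 4.1.** Let $K_1,K_2$ be independent of $t$. Let $L$ be the lineality space of $K_1$ and $M$ the closed span of $K_2-K_2$. Then $L_s=L^2(s,T;L)$ and $M_s=L^2(s,T;M)$, so the *linear* game with constraints $(L,M)$ has the same $\mu$.

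For that game, the difference of two solutions solves the system with zero data. If $\Pi_0$ uncouples the latter, the construction of 3.3 gives, for any data, an uncoupling with $\Pi(t,\tilde h)-\Pi(t,h)=\Pi_0(t,\tilde h-h)$. Thus $\mu<1$ holds exactly when this single homogeneous linear system can be uncoupled.

**REMARK 4.2.** The necessity uses arbitrary reference controls; equivalently, arbitrary translations of the constraint sets, with the corresponding change of $f$. We do not claim that uncoupling fails for all data when $\mu>1$. When $\mu=1$, we assert only that no $\Lambda$ serves for all data.

## § 5. The feed-back problem and the Isaacs equation.

### 5.1. Definition of a solution.

Put $\mathcal H(t,q)=m_1(t,q,\pi_1(t,q))-m_2(t,q,\pi_2(t,q))$. The Isaacs equation is formally

$$\partial_tZ+(f-Ah,\nabla Z)+\tfrac12|Ch-z|^2+\mathcal H(t,\nabla Z)=0,\qquad Z(T,h)=\tfrac12|Dh-z_T|^2 .\tag{5.1}$$

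The functions $\mathcal H$ and $\pi$ require an argument in $V$, whereas $\nabla Z$ takes its values in $H$. We therefore read the equation along trajectories, as is done for the Riccati equation in [12], [13].

We call $Z$ a *solution* of (5.1) if the following hold. It satisfies the final condition, and $Z(t,\cdot)$ has a gradient which is Lipschitz uniformly in $t$. Moreover, for all $(s,h)$ and all $v\in L^2(s,T;E)$, admissible or not, the function $q=\nabla Z(\cdot,y(\cdot))$ belongs to $L^2(s,T;V)$ and satisfies

$$\|q\|_{[s,T]}\le c'(1+|h|+\|v\|_2),\tag{5.2}$$

$$J_{s,h}(v)=Z(s,h)+\int_s^T\Gamma(t,q,v)\,dt,\tag{5.3}$$

with $c'$ independent of $s,h,v$.

Applied from each point $(t,y(t))$, (5.3) says that $Z(t,y(t))$ is absolutely continuous, with derivative $(B^*q,v)-\mathcal H(t,q)-\frac12|Cy-z|^2$. This is (5.1) along $y$.

### 5.2. Synthesis.

**THEOREM 5.1.** *Let $B_1$ and $B_2$ be subcritical, and let $\Pi$ uncouple (1.8), as is the case when $\mu<1$. Along a trajectory $y$ with control $v$, put $q=\Pi(\cdot,y(\cdot))$.*

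(i) *The value $W$ is a solution of (5.1).*

(ii) *For each $(s,h)$, the closed-loop equation $v=\pi(\cdot,q)$ has exactly one solution in $L^2(s,T;E)$, the control of the $\Pi$-solution. For admissible $v$,*
$$v_1=\pi_1(\cdot,q)\ \Rightarrow\ J_{s,h}(v)\le W(s,h),\qquad v_2=\pi_2(\cdot,q)\ \Rightarrow\ J_{s,h}(v)\ge W(s,h).$$

(iii) *Suppose also that the injection of $V$ into $H$ is compact. Then the equation $v_k=\pi_k(\cdot,q)$ has a solution for every admissible control of the other player, and $W$ is the only solution of (5.1).*

*Proof.* (i) We use the notations of 3.2. By (1.5), we now have $\rho_n\le c\,2^{-n\gamma}$. The product of the factors in (3.7) converges, so

$$c^{-1}d_0\le d_n\le c\,d_0\qquad\text{for all }n.\tag{5.4}$$

By (3.6), $p^{(n)}$ converges in $L^2(s,T;V)$, and its limit is within $c\,d_0$ of $p^{(0)}$. On the other hand,
$$\sum_I\|y-y^a\|_I^2\le\rho_n^2d_n^2\to0 .$$
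Hence $R_n\to0$, and $p^{(n)}=\Pi(\cdot,y^{(n)})$ tends to $q$ in $H$, uniformly on $[s,T[$. The two limits agree, so $q\in L^2(s,T;V)$. Since $\sup|q-p^{(0)}|\le\Lambda\rho_0d_0$, we obtain $\|q-p^{(0)}\|_{[s,T]}\le c\,d_0$.

Compare the $\Pi$-solution issued from $(s,h)$ with the restriction to $[s,T]$ of the one issued from $(0,0)$. Proposition 3.1 gives
$$\|p^{(0)}\|_{[s,T]}+\|u^{(0)}\|_2\le c'(1+|h|),$$
and (5.2) follows. By (1.7), $u^{(n)}\to\pi(\cdot,q)$ in $L^2$. We may therefore pass to the limit in (3.5), which gives (5.3).

(ii) We have $\|v-\pi(\cdot,q)\|_2=\lim d_n$. By (5.4), this vanishes if and only if $d_0=0$. The two implications follow from (5.3) and (3.1).

(iii) Let $Z^1,Z^2$ be solutions of (5.1), and put $q^k=\nabla Z^k(\cdot,y)$. On $I=[a,b]$, with $y(a)$ given, consider the mapping
$$\mathcal Tv=\big(\pi_1(\cdot,q^1),\pi_2(\cdot,q^2)\big),\qquad v\in L^2(I;E).$$
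Extend $v$ by zero and use (5.2), (1.5) and (1.7). This gives
$$\|\mathcal Tv\|_2\le\|\pi(\cdot,0)\|_2+cc'|I|^\gamma\big(1+|y(a)|+\|v\|_2\big).$$
If $cc'|I|^\gamma\le\frac12$, a sufficiently large closed ball is invariant.

Let $v^i\to v$ weakly. The injection of $\mathcal W(I)$ into $L^2(I;H)$ is compact by the Aubin–Lions lemma, so the states converge in $L^2(I;H)$. The corresponding $q^k$ then converge in $L^2(I;H)$ and remain bounded in $L^2(I;V)$. By (1.3) and Hölder's inequality, the $B_k^*q^k$ converge in $L^2$. Thus $\mathcal Tv^i\to\mathcal Tv$ strongly.

Schauder's theorem gives a fixed point. The length of $I$ does not depend on $y(a)$, so finitely many steps cover $[s,T]$. The same argument applies when one component of $\mathcal T$ is replaced by a prescribed control, which proves the first assertion.

A fixed point $v$ of $\mathcal T$ is admissible, and (5.3) with (3.1) gives $Z^2(s,h)\le J_{s,h}(v)\le Z^1(s,h)$. Exchanging $Z^1$ and $Z^2$ proves uniqueness. ∎

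### 5.3. Riccati equation.

**COROLLARY 5.1.** *Let $K_k(t)=E_k$, let $B_1,B_2$ be subcritical, and let $\mu<1$. Then $\Pi(t,h)=P(t)h+\Pi(t,0)$, where $P(t)=P(t)^*\ge0$ is uniformly bounded in $\mathcal L(H)$ and $P(T)=D^*D$.*

*Let $\varphi,\psi\in\mathcal W([0,T])$, with $\varphi'+A\varphi$ and $\psi'+A\psi$ in $L^2(0,T;H)$. Then $P\varphi,P\psi\in L^2(0,T;V)$, the function $(P\varphi,\psi)$ is absolutely continuous, and*

$$\frac d{dt}(P\varphi,\psi)=(\varphi'+A\varphi,P\psi)+(\psi'+A\psi,P\varphi)+(D_1P\varphi,P\psi)-(C\varphi,C\psi).\tag{5.5}$$

*Proof.* Here $\mathcal F$ in (2.2) is affine, and $P(s)=G_0^*(1+G_1G_1^*-G_2G_2^*)^{-1}G_0$. For zero data we have $W(t,h)=\frac12(P(t)h,h)$ and $\mathcal H(t,q)=-\frac12(D_1q,q)$.

Add to $E_1$ a factor $H$, with weight 1, acting through the injection into $V'$ and constrained to be $0$. This changes neither (1.8), nor $W$, nor $\mathcal H$. It makes $\varphi$ the state of a control, in general not admissible. Theorem 5.1 (i) gives (5.5) for $\psi=\varphi$, and polarization completes the proof. ∎

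Equation (5.5) is the weak form of the Riccati equation (10.15) of [12].

## § 6. Examples.

Let $\Omega$ be a bounded open set with regular boundary.

**EXAMPLE 6.1.** *Distributed controls, final observation.* Take
$$V=H_0^1(\Omega),\quad H=E_k=L^2(\Omega),\quad A=-\Delta,\quad B_k=D=1,\quad C=0,\quad N_k=\nu_k .$$
Let $K_2$ be $H$, the positive cone, or $\{e:|e(x)|\le1\text{ a.e.}\}$. In each case $M_s=U_2$, and
$$G_kG_k^*=\nu_k^{-1}\int_0^{T-s}e^{2\tau\Delta}d\tau .$$
The norm of the integral is greatest for $s=0$, where it equals $\omega=(1-e^{-2\lambda_1T})/(2\lambda_1)$, with $\lambda_1$ the first eigenvalue of $-\Delta$. By (2.1),

$$\mu=\frac{\omega\nu_1}{\nu_2(\omega+\nu_1)}\quad\text{if }K_1=H,\qquad\mu=\frac\omega{\nu_2}\quad\text{if }K_1\text{ contains no line}.$$

Suppose $\omega\nu_1/(\omega+\nu_1)<\nu_2<\omega$. If the minimizer is free, the system is uncoupled for all data. A bound $|v_1(x,t)|\le R$, however large $R$ may be, destroys this property for some reference controls. This happens even when $K_2$ is bounded, so that the value is finite.

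**EXAMPLE 6.2.** *Mixed Neumann problem.* Consider the game of [12, § 9]. There $V=H^1(\Omega)$, the elliptic coefficients are only bounded and measurable in $(x,t)$, the minimizer acts through the Neumann condition, and the maximizer acts in $\Omega$. It is shown in [12, Example 10.2] that $D_1\ge0$ is impossible for this game.

The trace inequality $|\varphi|_{L^2(\partial\Omega)}^2\le c\|\varphi\||\varphi|$ gives (1.3) with $\theta=\frac12$. Theorems 1.1 and 5.1 thus apply in full when $\mu<1$, in particular under the open-loop condition of [12, § 9]. They uncouple both the linear system (9.20) and the nonlinear system (9.23) of that paper. For the latter the constraint is $v_1\ge0$, so $L_s=\{0\}$, and $\mu<1$ is precisely the strict form of [12, (8.14)].

**EXAMPLE 6.3.** In [12, Example 10.3], the maximizer acts on the boundary and $B_1$ is the canonical isomorphism of $V$ onto $V'$. Only $B_2$ is subcritical. Theorem 1.1 applies, without smoothness of the coefficients, and gives the threshold and, for $\mu<1$, a saddle-point in sampled strategies. Theorem 5.1 does not cover this case.
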